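\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[left=3cm,top=3cm,right=3cm,bottom=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem*{assumption1}{Assumption A1}
\newtheorem*{assumption2}{Assumption A2}
\newtheorem*{assumption3}{Assumption A3}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\pst}{\psi_\vartheta}
\newcommand{\psf}{\psi_\varphi}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[A sharp oversmoothing threshold for implicit iteration]
{A sharp oversmoothing threshold for implicit iteration in Hilbert
scales with variable penalties and inexact steps}
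\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Ill-posed problems, Hilbert scales, implicit iteration,
variable penalty, inexact steps, oversmoothing, discrepancy principle,
saturation}
\subjclass[2020]{47A52, 65J20, 65F22}

\begin{abstract}
Implicit iteration for linear ill-posed problems is usually analyzed for
a fixed penalty and exact steps. We admit steps with a relative defect
$\eta\in(0,1)$ or, equivalently, penalties that change arbitrarily from
step to step between fixed multiples of a Hilbert scale norm of order
$s$. Under a two-sided link condition of order $a$ we prove order optimal
error bounds, for an a priori choice and for the discrepancy principle,
whenever the solution smoothness $p$ is smaller than $p_*=\nu(a+s)-a$,
where $\nu=2\sqrt{1-\eta^2}/(1+\sqrt{1-\eta^2})$. For slowly varying
parameters and a sufficiently dense spectrum this threshold is exact:
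whatever the stopping rule, the worst case rate loses a logarithmic
factor at $p=p_*$ and saturates beyond it, and convergence can fail if
$p_*\le0$. Since $p_*<s$, the penalty has to oversmooth. For $s=0$ and
any $\eta>0$, suitable admissible steps make the iteration diverge for
every injective operator with non-closed range and every solution other
than the starting value. The upper bounds are derived under general
smoothness conditions.
\end{abstract}
\maketitle

\section{Introduction}\label{s1}
We consider an operator equation
\begin{equation}\label{f11}
Ax=y
\end{equation}
between real Hilbert spaces $X$ and $Y$. The operator $A$ is linear,
bounded and injective, and its range is not closed, so that the problem
is ill-posed. The solution is denoted by $x^\dagger$. It has to be
recovered from data $y^\delta$ with $\|y-y^\delta\|\le\delta$.

Let $B$ be an unbounded, self-adjoint and strictly positive operator in
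$X$, and put $\|x\|_r=\|B^rx\|$. Given $s\ge0$, numbers $\alpha_k>0$ and
a starting value $x_0^\delta=x_0$, the \emph{implicit iteration method in
Hilbert scales} determines $x_k^\delta$ from
\begin{equation}\label{f12}
A^*(Ax_k^\delta-y^\delta)+\alpha_kB^{2s}(x_k^\delta-x_{k-1}^\delta)=0,
\qquad k=1,2,\dots
\end{equation}
Its regularization parameter is $\sigma_n=\sum_{k=1}^n1/\alpha_k$. For
$s=0$ this is nonstationary iterated Tikhonov regularization \cite{hg98}.
Suppose that, with some $a,p>0$,
\begin{equation}\label{f13}
\|Ax\|\sim\|x\|_{-a}\quad\text{and}\quad\|x^\dagger-x_0\|_p\le E .
\end{equation}
Jin and Tautenhahn \cite{jt11} proved that an a priori choice of
$\sigma_n$ and the discrepancy principle both yield the order optimal
bound
\begin{equation}\label{f14}
\|x_n^\delta-x^\dagger\|=O(\delta^{p/(a+p)})\quad\text{for}\quad p\le2s+a,
\end{equation}
and they treated general link conditions as well. For a single step,
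\eqref{f14} goes back to Natterer \cite{na84}.

The proofs represent $x_n^\delta$ by a function of one self-adjoint
operator. Two common features of computations destroy this
representation. Equation \eqref{f12} is often solved only approximately.
Moreover, one may wish to adapt the penalty to the current iterate, as is
done in reweighted and flexible methods \cite{cg24}. We describe both by
the condition
\begin{equation}\label{f15}
\|A^*(Ax_k^\delta-y^\delta)+\alpha_kB^{2s}(x_k^\delta-x_{k-1}^\delta)\|_{-s}
\le\eta\,\|A^*(Ax_k^\delta-y^\delta)\|_{-s}
\end{equation}
with a fixed $\eta\in(0,1)$. This is a stopping test for an inner solver.
It is also equivalent to saying that $x_k^\delta$ minimizes
$\|Ax-y^\delta\|^2+\alpha_k\Omega_k(x-x_{k-1}^\delta)$ for some quadratic
form $\Omega_k$ between $(1+\eta)^{-1}\|\cdot\|_s^2$ and
$(1-\eta)^{-1}\|\cdot\|_s^2$, see Proposition \ref{p22}. The forms
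$\Omega_k$ may depend on the data in any way. The quotient of the two
bounds is $K=(1+\eta)/(1-\eta)$. We ask which part of \eqref{f14}
survives under \eqref{f15}.

Earlier work approaches this question from several sides.
\begin{enumerate}
\item[(i)] For a fixed penalty, bounds of the type \eqref{f14} are known
for general regularization schemes \cite{ehn96,ta96}, for general link
conditions \cite{jt11,npt05} and for Newton type methods \cite{ji12}.
Oversmoothing penalties ($s>p$) for nonlinear problems are studied in
\cite{hm18,hp20}.
\item[(ii)] Iteration \eqref{f12} is a proximal point method. Relative
errors in this method are known to be harmless if they are summable
\cite{ro76} or square summable \cite{hh01}, or if every step is followed
by a correcting projection \cite{ss99}.
\item[(iii)] Variable metrics are covered by \cite{cv13} under a
summability condition on their changes.
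\item[(iv)] For gradient descent with a fixed relative error, worst case
bounds for the norm of the gradient are given in \cite{vg25}. Such bounds
do not control the error in an ill-posed problem.
\end{enumerate}
We are not aware of error bounds for \eqref{f11} under \eqref{f15} alone.

The answer is governed by the numbers
\begin{equation}\label{f16}
\kappa=\sqrt{1-\eta^2},\qquad
\gamma=\frac{1-\kappa}{2\kappa},\qquad
\nu=\frac1{1+\gamma}=\frac{2\kappa}{1+\kappa}
=\frac{4\sqrt K}{(1+\sqrt K)^2}
\end{equation}
and by the critical smoothness
\begin{equation}\label{f17}
p_*=\nu(a+s)-a<s .
\end{equation}
Let \eqref{f13} hold and let $p_*>0$. We show that every sequence obeying
\eqref{f15}, stopped by the a priori rule of Section \ref{s3} or by the
discrepancy rules of Section \ref{s4}, satisfies
\begin{equation}\label{f18}
\|x_n^\delta-x^\dagger\|\le c\cdot
\begin{cases}
\delta^{p/(a+p)}&\text{for }p<p_*,\\
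\delta^{p/(a+p)}\,|\ln\delta|^{a/(2a+2p)}&\text{for }p=p_*,\\
\delta^{p_*/(a+p_*)}&\text{for }p>p_*.
\end{cases}
\end{equation}
Assume in addition that the parameters vary slowly and that the spectrum
is sufficiently dense (Assumption A3). This holds, for example, for
constant $\alpha_k$ if the singular values of $AB^{-s}$ follow a power
law. Then all three orders in \eqref{f18} are attained in the worst case,
and no stopping rule improves them. The third one is attained for
\emph{every} $x^\dagger\ne x_0$, however smooth. If $p_*\le0$, then
convergence can fail even for exact data. In this setting the method is
therefore order optimal for all admissible steps if and only if
\begin{equation}\label{f19}
s>p+\gamma\,(a+p).
\end{equation}
In the theory of \eqref{f12} oversmoothing is merely permitted. Under
\eqref{f15} it becomes necessary, and \eqref{f19} gives the exact amount.

Some of the negative results need neither slowly varying parameters nor
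Assumption A3 on the spectrum. For $s=0$, every $\eta>0$, every operator
$A$ as above, all parameters with $\sigma_n\to\infty$ and every
$x^\dagger\ne x_0$, there is a sequence obeying \eqref{f15} with exact
data and $\|x_n^\delta\|\to\infty$. For the backward heat equation on an
interval the same happens for every $s$, provided that the quotients
$\sigma_k/\sigma_{k-1}$ are bounded. A sufficiently strong exponential
penalty restores order optimality for this problem.

Our upper bounds rest on the observation that, for exact data, the
product $\|x_k-x^\dagger\|_s\|Ax_k-y\|^\gamma$ cannot increase, although
its first factor can. Monotone products of a growing and a decaying
quantity are known from the analysis of greedy algorithms \cite{dt96}.
The lower bounds come from an explicit perturbation which keeps this
product essentially constant.

Section \ref{s2} contains the monotonicity property, its consequences and
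the smoothness assumptions. Sections \ref{s3} and \ref{s4} give the error
bounds for the a priori choice and for the discrepancy principle, under
general smoothness conditions. The lower bounds are proved in Section
\ref{s5}. In Section \ref{s6} we draw conclusions for the choice of $s$
and $\eta$.

\section{Preliminaries}\label{s2}
\subsection{Admissible sequences}
Let $G=B^{-1}$ and let $F$ be the spectral measure of $G$. We describe
the penalty by a positive, continuous and nondecreasing function
$\vartheta$ on $(0,\|G\|]$ and put
\[
H=\vartheta(G),\qquad T=AH,\qquad S=T^*T .
\]
The setting of the introduction is $\vartheta(t)=t^s$. The number
$\eta\in(0,1)$ is fixed, and $\kappa$, $\gamma$, $\nu$ are given by
\eqref{f16}. The letter $c$ denotes positive constants that do not depend
on $\delta$ or on the iteration index and may change from line to line.

\begin{definition}\label{d21}
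A sequence $x_k^\delta=x_0+Hu_k$ with $u_k\in X$ and $u_0=0$ is called
\emph{admissible} for the data $y^\delta$ if
\begin{equation}\label{f21}
\|\alpha_k(u_k-u_{k-1})-g_k\|\le\eta\|g_k\|,\qquad
g_k:=T^*(y^\delta-Ax_k^\delta),\quad k\ge1 .
\end{equation}
\end{definition}

For $\vartheta(t)=t^s$ this is \eqref{f15}.

\begin{proposition}\label{p22}
For a sequence $x_k^\delta=x_0+Hu_k$ with $u_0=0$ the following are
equivalent.
\begin{enumerate}
\item[(i)] The sequence is admissible.
\item[(ii)] There are self-adjoint operators $P_k$ with
$\|P_k-I\|\le\eta$ such that $\alpha_k(u_k-u_{k-1})=P_kg_k$.
\item[(iii)] There are quadratic forms $\Omega_k$ on ${\mathcal R}(H)$
with $(1+\eta)^{-1}\|u\|^2\le\Omega_k(Hu)\le(1-\eta)^{-1}\|u\|^2$ such
that $x_k^\delta$ minimizes
$\|Ax-y^\delta\|^2+\alpha_k\Omega_k(x-x_{k-1}^\delta)$ on
$x_0+{\mathcal R}(H)$.
\end{enumerate}
\end{proposition}
\begin{proof}
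Clearly (ii) implies (i). Let (i) hold and put
$f=\alpha_k(u_k-u_{k-1})-g_k$. If $f=0$ we take $P_k=I$. Otherwise
$g_k\ne0$, and we take $P_k=I+\|f\|\,\|g_k\|^{-1}U$, where $U$ is an
orthogonal reflection, or the identity, that maps $g_k/\|g_k\|$ to
$f/\|f\|$. This gives (ii). The forms in (iii) are exactly the forms
$\Omega_k(Hu)=(P_k^{-1}u,u)$ with $P_k$ as in (ii), and the equation in
(ii) is the Euler equation of the strictly convex functional in (iii).
\end{proof}

\subsection{Properties of the regularization method}
If $\|P-I\|\le\eta$, then
$2(Pg,g)\ge\|Pg\|^2+\kappa^2\|g\|^2$ for all $g\in X$. We will use the
three estimates
\begin{equation}\label{f22}
(Pg,g)\ge\kappa\|Pg\|\,\|g\|,\qquad 2(Pg,g)\ge\|Pg\|^2,\qquad
(Pg,g)\ge(1-\eta)\|g\|^2 .
\end{equation}
The exponent $\gamma$ enters through the following lemma.

\begin{lemma}\label{l23}
Let $d,e,g\in X$ with $(g,e)>0$ and $(g,d)\ge\kappa\|g\|\,\|d\|$. Then
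\[
\|e\|\,(g,e)^\gamma\le\|e+d\|\,(g,e+d)^\gamma .
\]
\end{lemma}
\begin{proof}
Let $v=e+td$ with $0\le t\le1$. Then $(g,v)>0$. The reflected element
$2(v,d)v/\|v\|^2-d$ has norm $\|d\|$. Its inner product with $g$ is
therefore at least $-\|g\|\,\|d\|$, which is a form of the inequality of
Richard and Buzano, cf.\ \cite{bu74}. Hence
\[
\frac{2(v,d)(g,v)}{\|v\|^2}\ge(g,d)-\|g\|\,\|d\|
\ge\Bigl(1-\frac1\kappa\Bigr)(g,d)=-2\gamma\,(g,d).
\]
It follows that
\[
\frac{d}{dt}\ln\bigl(\|v\|\,(g,v)^\gamma\bigr)
=\frac{(v,d)}{\|v\|^2}+\gamma\,\frac{(g,d)}{(g,v)}\ge0 .\qedhere
\]
\end{proof}

An admissible sequence may depend on $y^\delta$ in a nonlinear way. Once
it is given, however, we can freeze the numbers $\alpha_k$ and the
operators $P_k$ and apply the same iteration to other data. For $h\in Y$
we thus consider
\begin{equation}\label{f23}
u_0=0,\qquad\alpha_k(u_k-u_{k-1})=P_kT^*h_k,\qquad h_k:=h-Tu_k .
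\end{equation}
The residuals obey $(I+\alpha_k^{-1}TP_kT^*)h_k=h_{k-1}$. Therefore
\eqref{f23} has a unique solution, which is linear in $h$, and
\[
N_n(h):=\|h_n\|+\sigma_n^{-1/2}\|u_n\|
\]
is a seminorm on $Y$. The admissible sequence itself belongs to
$h=y^\delta-Ax_0$. The next proposition takes the place of the estimates
for filter functions in \cite[Proposition 2.1]{jt11}.

\begin{proposition}\label{p24}
The iteration \eqref{f23} has the following properties.
\begin{enumerate}
\item[(i)] The norms $\|h_k\|$ are nonincreasing, and
$\|u_n-u_j\|\le\sqrt{\sigma_n}\,\|h_j\|$ for $0\le j\le n$. In
particular, $N_n(h)\le2\|h\|$.
\item[(ii)] If $h=Tw$, then $\|w-u_k\|\,\|h_k\|^\gamma$ is nonincreasing.
\item[(iii)] With a constant $c$ that depends only on $\eta$,
\[
N_n(Tw)\le c\,\sigma_n^{-\nu/2}\,\|w\|^\nu\,\|Tw\|^{1-\nu}
\quad\text{for all }w\in X .
\]
\end{enumerate}
\end{proposition}
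\begin{proof}
By the second estimate in \eqref{f22},
\[
\|h_{k-1}\|^2-\|h_k\|^2\ge2(h_{k-1}-h_k,h_k)
=\frac2{\alpha_k}(P_kT^*h_k,T^*h_k)\ge\alpha_k\|u_k-u_{k-1}\|^2 .
\]
Summation and the Cauchy--Schwarz inequality give (i).

Now let $h=Tw$ with $w\ne0$, and put $e_k=w-u_k$ and
$d_k=\|Te_k\|=\|h_k\|$. All $d_k$ are positive, since $h_k=0$ implies
$h_{k-1}=0$. We have $e_{k-1}-e_k=\alpha_k^{-1}P_kSe_k$. By \eqref{f22},
Lemma \ref{l23} applies to $e=e_k$, $d=e_{k-1}-e_k$ and $g=Se_k$. Since
$(g,e_k)=d_k^2$ and $(g,e_{k-1})\le d_kd_{k-1}$, we obtain (ii).

For the proof of (iii) let $V=\|w\|\,\|Tw\|^\gamma$ and
$\eps=(V\sigma_n^{-1/2})^\nu$. As $\gamma\nu=1-\nu$, we have to show that
$d_n\le c\eps$ and $\|u_n\|\le c\sqrt{\sigma_n}\,\eps$. The third
estimate in \eqref{f22} yields
\begin{equation}\label{f24}
\frac{1-\eta}{\alpha_k}\|Se_k\|^2\le(e_{k-1},Se_k)-d_k^2
\le\min\bigl\{\|e_{k-1}\|\,\|Se_k\|,\ d_k(d_{k-1}-d_k)\bigr\}.
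\end{equation}
By (i) and (ii), both $\|e_k\|$ and $\|e_{k-1}\|$ are at most
$Vd_k^{-\gamma}$. Consequently
$\|Se_k\|\ge d_k^2/\|e_k\|\ge d_k^{2+\gamma}/V$. We divide \eqref{f24} by
$\|Se_k\|^2$, put $\xi=d_{k-1}/d_k\ge1$ and use $2+2\gamma=2/\nu$ and
$\min\{1,\xi-1\}\le2(1-\xi^{-1})\le2(1-\xi^{-2/\nu})$. This gives
\[
\frac{1-\eta}{\alpha_k}\le V^2d_k^{-2/\nu}\min\{1,\xi-1\}
\le2V^2\bigl(d_k^{-2/\nu}-d_{k-1}^{-2/\nu}\bigr).
\]
Summing over $k$ we find $(1-\eta)\sigma_n\le2V^2d_n^{-2/\nu}$, that is,
$d_n\le c\eps$.

If $d_0<\eps$, then $\|u_n\|\le\sqrt{\sigma_n}\,\eps$ by (i). Otherwise
let $j\le n$ be the last index with $d_j\ge\eps$. By (ii), $\|e_0\|$ and
$\|e_j\|$ are at most $V\eps^{-\gamma}=\sqrt{\sigma_n}\,\eps$, so that
$\|u_j\|\le2\sqrt{\sigma_n}\,\eps$. If $j<n$, then \eqref{f24} and (i)
show that
\[
\|u_{j+1}-u_j\|\le\frac{1+\eta}{\alpha_{j+1}}\|Se_{j+1}\|\le K\|e_j\|,
\qquad\|u_n-u_{j+1}\|\le\sqrt{\sigma_n}\,d_{j+1}\le\sqrt{\sigma_n}\,\eps .
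\]
In all cases $\|u_n\|\le(3+K)\sqrt{\sigma_n}\,\eps$.
\end{proof}

\subsection{Smoothness assumptions}
An \emph{index function} is a continuous, strictly increasing function
with limit $0$ at the origin. We use the link condition of \cite{jt11}
and a general source condition.

\begin{assumption1}
There are an index function $\varrho$ on $(0,\|G\|]$ and constants
$0<m\le M$ such that, for all $x\in X$,
\[
\text{(i)}\quad m\|\varrho(G)x\|\le\|Ax\|,\qquad\qquad
\text{(ii)}\quad\|Ax\|\le M\|\varrho(G)x\| .
\]
\end{assumption1}

\begin{assumption2}
We have $x^\dagger-x_0=\varphi(G)v$ with $\|v\|\le E$, where $\varphi$ is
positive, continuous and nondecreasing on $(0,\|G\|]$.
\end{assumption2}

The products $\pst=\vartheta\varrho$ and $\psf=\varphi\varrho$ are index
functions. We always assume that $\delta\le ME\psf(\|G\|)$. No method has
a worst case error below $E\varphi(t)$ on the set described by A2 if
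$t=\psf^{-1}(\delta/(ME))$ lies in the spectrum of $G$, cf.\
\cite{jt11,npt05}. Accordingly, we call a bound
\begin{equation}\label{f25}
\|x_n^\delta-x^\dagger\|\le
cE\,\varphi\Bigl(\psf^{-1}\Bigl(\frac\delta{ME}\Bigr)\Bigr)
\end{equation}
\emph{order optimal}.

\subsection{Effective smoothness and interpolation}
With $\lambda_0=\pst(\|G\|)$ we define
$\chi(\lambda)=\psf\bigl(\pst^{-1}(\min\{\lambda,\lambda_0\})\bigr)$ and
\begin{equation}\label{f26}
\Gamma(\eps)^2=2\nu\int_1^\infty\frac{\chi(\eps\xi)^2}{\xi^{2\nu+1}}\,d\xi
=2\nu\,\eps^{2\nu}\int_\eps^\infty
\frac{\chi(\lambda)^2}{\lambda^{2\nu+1}}\,d\lambda .
\end{equation}
The first integral shows that $\Gamma\ge\chi$, that $\Gamma$ is an index
function on $(0,\lambda_0]$ and that $\Gamma=\psf(\|G\|)$ on
$[\lambda_0,\infty)$. The second one shows that $\Gamma(\eps)/\eps$ is
decreasing. We put
\begin{equation}\label{f27}
\Psi(t)=\Gamma(\pst(t)),\qquad\varphi_\eta(t)=\Psi(t)/\varrho(t).
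\end{equation}
Then $\Psi$ is an index function, $\Psi\ge\psf$ and
$\varphi_\eta\ge\varphi$. Our error bounds have the form \eqref{f25} with
$\varphi_\eta$ and $\Psi$ in place of $\varphi$ and $\psf$. Thus
$\varphi_\eta$ is the part of the smoothness from which all admissible
sequences profit.

\begin{proposition}\label{p25}
If $\psf/\pst^\beta$ is nonincreasing near the origin for some
$\beta\in(0,\nu)$, then $\varphi_\eta\le c\varphi$.
\end{proposition}
\begin{proof}
The function $\chi(\lambda)\lambda^{-\beta}$ is nonincreasing near $0$
and on $[\lambda_0,\infty)$. In between it is bounded above and below by
positive constants. Hence $\chi(\eps\xi)\le c\xi^\beta\chi(\eps)$ for
$\xi\ge1$, and \eqref{f26} gives $\Gamma\le c\chi$.
\end{proof}

\begin{example}[Finitely smoothing case]\label{e26}
Let $\varrho(t)=t^a$, $\vartheta(t)=t^s$ and $\varphi(t)=t^p$ with
$a,p>0$ and $s\ge0$. Then $\chi(\lambda)=\lambda^{(a+p)/(a+s)}$ for
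$\lambda\le\lambda_0$, and the exponent equals $\nu$ exactly for $p=p_*$.
As $t\to0$, \eqref{f26} gives
\[
\varphi_\eta(t)\sim t^p\ \ (p<p_*),\qquad
\varphi_\eta(t)\sim t^p|\ln t|^{1/2}\ \ (p=p_*),\qquad
\varphi_\eta(t)\sim t^{p_*}\ \ (p>p_*).
\]
\end{example}

\begin{example}[Infinitely smoothing case]\label{e27}
Let $\varrho(t)=\exp(-t^{-a})$, $\varphi(t)=t^p$ and
$\vartheta=\varrho^\ell$ with $\ell>\gamma$. Since $(1+\ell)\nu>1$, there
is $\beta<\nu$ with $(1+\ell)\beta>1$. Proposition \ref{p25} yields
$\varphi_\eta\le c\varphi$ for every $p>0$.
\end{example}

We pass to the norm of $X$ by the following interpolation estimate.

\begin{proposition}\label{p28}
Assume A1(i) and A2. For $x=x_0+Hu$ and $0<t\le\|G\|$,
\[
\|x-x^\dagger\|\le\frac{\|Ax-y\|}{m\varrho(t)}+\vartheta(t)\|u\|+E\varphi(t).
\]
\end{proposition}
\begin{proof}
With $F_0=F((0,t))$ we write
$x-x^\dagger=(I-F_0)(x-x^\dagger)+F_0Hu-F_0\varphi(G)v$ and estimate the
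three terms separately.
\end{proof}

\section{A priori parameter choice}\label{s3}
\subsection{Bounds for the discrepancy and the penalty}
The following bounds hold for arbitrary numbers $\alpha_k>0$.

\begin{proposition}\label{p31}
Assume A1(ii) and A2. There is a constant $c_0$, depending only on $\eta$
and $M$, such that every admissible sequence obeys, for $n\ge1$,
\begin{align}
\|Ax_n^\delta-y^\delta\|&\le\delta+c_0E\,\Gamma(\sigma_n^{-1/2}),\label{f31}\\
\|u_n\|&\le\sqrt{\sigma_n}\,\bigl(\delta+c_0E\,\Gamma(\sigma_n^{-1/2})\bigr).
\label{f32}
\end{align}
\end{proposition}
\begin{proof}
We freeze the iteration and split $y^\delta-Ax_0$ into $y^\delta-y$ and
$y-Ax_0$. By Proposition \ref{p24}(i), the first part contributes at most
$\delta$ to \eqref{f31} and at most $\sqrt{\sigma_n}\,\delta$ to
\eqref{f32}. It remains to show that
$N_n(y-Ax_0)\le c_0E\Gamma(\eps)$ for $\eps=\sigma_n^{-1/2}$.

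Let $v_0=F(\{\pst\le\eps\})v$ and
$v_j=F(\{2^{j-1}\eps<\pst\le2^j\eps\})v$ for $j\ge1$. Only finitely many
$v_j$ are nonzero, and $y-Ax_0$ is the sum of the elements
$y_j=A\varphi(G)v_j$. By A1(ii),
\[
\|y_j\|\le M\chi(2^j\eps)\|v_j\| .
\]
For $j\ge1$ we have $y_j=Tw_j$ with $w_j=(\psf/\pst)(G)v_j$, and
\[
\|w_j\|\le2^{1-j}\eps^{-1}\chi(2^j\eps)\|v_j\| .
\]
We apply part (i) of Proposition \ref{p24} to $y_0$ and part (iii) to the
other $y_j$. This gives $N_n(y_j)\le c\,2^{-j\nu}\chi(2^j\eps)\|v_j\|$
for all $j\ge0$. Since $\sum_j\|v_j\|^2\le E^2$, it follows that
\[
N_n(y-Ax_0)\le cE\Bigl(\sum_{j\ge0}4^{-j\nu}\chi(2^j\eps)^2\Bigr)^{1/2}.
\]
Splitting the first integral in \eqref{f26} at the points $2^j$ shows
that the last sum is at most $\Gamma(\eps)^2/(1-4^{-\nu})$.
\end{proof}

\subsection{Error bounds in $X$}
\begin{theorem}\label{t32}
Assume A1 and A2, and let $t_\delta=\Psi^{-1}(\delta/(ME))$. If
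$q^{-1}\le\sigma_n\pst^2(t_\delta)\le q$ with some $q\ge1$, then every
admissible sequence obeys
\begin{equation}\label{f33}
\|x_n^\delta-x^\dagger\|\le cE\,\varphi_\eta(t_\delta),
\end{equation}
where $c$ depends only on $\eta$, $m$, $M$ and $q$. If
$\varphi_\eta/\varphi$ is bounded, then the order optimal bound
\eqref{f25} holds.
\end{theorem}
\begin{proof}
Since $\Gamma$ is nondecreasing and $\Gamma(\eps)/\eps$ is decreasing, we
have $E\Gamma(\sigma_n^{-1/2})\le\sqrt q\,\delta/M$. Proposition
\ref{p31} therefore gives
\begin{equation}\label{f34}
\|Ax_n^\delta-y\|\le c\delta\quad\text{and}\quad
\|u_n\|\le c\delta/\pst(t_\delta).
\end{equation}
By Proposition \ref{p28} with $t=t_\delta$, the error is at most
$c\delta/\varrho(t_\delta)+E\varphi(t_\delta)$. As
$\delta/\varrho(t_\delta)=ME\varphi_\eta(t_\delta)$ and
$\varphi\le\varphi_\eta$, this proves \eqref{f33}. The last assertion
follows since $\Psi\ge\psf$ implies $t_\delta\le\psf^{-1}(\delta/(ME))$.
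\end{proof}

\section{Discrepancy principle}\label{s4}
The a priori choice requires knowledge of $\varrho$, $\varphi$ and $E$.
We now turn to two rules that do not. Let $1<C_1\le C_2$ and $q\ge1$. The
first rule accepts any index $n$ with
\begin{equation}\label{f41}
C_1\delta\le\|Ax_n^\delta-y^\delta\|\le C_2\delta .
\end{equation}
It puts no restriction on the $\alpha_k$. The second rule stops at the
index $n$ with
\begin{equation}\label{f42}
\|Ax_n^\delta-y^\delta\|\le C_1\delta<\|Ax_k^\delta-y^\delta\|,
\qquad0\le k<n .
\end{equation}
Whenever we use \eqref{f42}, we assume that $\alpha_1$ does not depend on
$\delta$ and, as in \cite{hg98,jt11}, that
\begin{equation}\label{f43}
\sigma_k\to\infty\quad\text{and}\quad\sigma_k\le q\sigma_{k-1}
\ \text{ for }k\ge2 .
\end{equation}
Constant and geometrically decreasing sequences $(\alpha_k)$ have this
property.

\subsection{Properties}
By \eqref{f31}, the index $n$ in \eqref{f42} exists for every admissible
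sequence. In this section we put
\begin{equation}\label{f44}
t_\delta=\Psi^{-1}\Bigl(\frac{c_1\delta}E\Bigr)\quad\text{with}\quad
c_1=\min\Bigl\{\frac1M,\ \frac{C_1-1}{c_0\sqrt q}\Bigr\}.
\end{equation}

\begin{proposition}\label{p41}
Assume A1(ii) and A2, and let $(x_k^\delta)$ be admissible. Let $n\ge1$
be chosen by \eqref{f41}, or by \eqref{f42} with $\delta$ so small that
$\pst^2(t_\delta)\le\alpha_1$. Then $\sigma_n^{-1/2}\ge\pst(t_\delta)$.
\end{proposition}
\begin{proof}
For rule \eqref{f42} with $n=1$ this is the assumption on $\delta$. For
rule \eqref{f42} with $n\ge2$, \eqref{f31} and \eqref{f43} give
\[
(C_1-1)\delta\le c_0E\Gamma(\sigma_{n-1}^{-1/2})
\le c_0\sqrt q\,E\Gamma(\sigma_n^{-1/2}).
\]
For rule \eqref{f41} the inequality between the outer terms follows
directly from \eqref{f31}. Hence
$\Gamma(\sigma_n^{-1/2})\ge c_1\delta/E=\Gamma(\pst(t_\delta))$, and
$\Gamma$ is strictly increasing on $(0,\lambda_0]$.
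\end{proof}

\subsection{Error bounds in $X$}
\begin{theorem}\label{t42}
Assume A1 and A2, and let $(x_k^\delta)$ be admissible. Let $n$ be chosen
by \eqref{f41}, or by \eqref{f42} with $\pst^2(t_\delta)\le\alpha_1$.
Then, with $t_\delta$ from \eqref{f44},
\[
\|x_n^\delta-x^\dagger\|\le cE\,\varphi_\eta(t_\delta),
\]
where $c$ depends only on $\eta$, $m$, $M$, $C_1$, $C_2$ and $q$. If
$\varphi_\eta/\varphi$ is bounded, then the order optimal bound
\eqref{f25} holds.
\end{theorem}
\begin{proof}
Both rules imply $\|Ax_n^\delta-y\|\le(C_2+1)\delta$. The function
$(\delta+c_0E\Gamma(\eps))/\eps$ is decreasing in $\eps$. Therefore
\eqref{f32} and Proposition \ref{p41} give
$\|u_n\|\le(1+c_0c_1)\delta/\pst(t_\delta)$, which is also true for
$n=0$. Thus \eqref{f34} holds. We conclude as in the proof of Theorem
\ref{t32}, using $\delta/\varrho(t_\delta)=E\varphi_\eta(t_\delta)/c_1$
and $c_1\le1/M$.
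\end{proof}

\begin{corollary}\label{c43}
Let the assumptions of Theorem \ref{t32} or Theorem \ref{t42} hold and
let $\delta\to0$. In the case of Example \ref{e26} with $p_*>0$, every
admissible sequence obeys \eqref{f18}. In the case of Example \ref{e27},
every admissible sequence obeys the order optimal bound
$\|x_n^\delta-x^\dagger\|=O(|\ln\delta|^{-p/a})$.
\end{corollary}
\begin{proof}
We insert the functions $\varphi_\eta$ of the two examples. For instance,
$p=p_*$ gives $t_\delta^{a+p}\sim\delta|\ln\delta|^{-1/2}$, and the error
bound is of order $\delta/t_\delta^a$.
\end{proof}

For convergence alone no smoothness is needed.

\begin{corollary}\label{c44}
Assume A1 with $\varrho(t)=t^a$, and let $\vartheta(t)=t^s$ with
$s>\gamma a$. Then for every $x^\dagger\in X$ and $n$ chosen by
\eqref{f41} or \eqref{f42} we have $x_n^\delta\to x^\dagger$ as
$\delta\to0$, uniformly in the data and in the admissible sequence.
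\end{corollary}
\begin{proof}
The condition $s>\gamma a$ means $p_*>0$. Fix $p\in(0,p_*)$. We construct
a source condition for $x^\dagger$ in the spirit of \cite{mh08}. Choose
$\tau_i\downarrow0$ with $\|F((0,\tau_i])(x^\dagger-x_0)\|\le2^{-i}$ and
put
\[
\varphi(t)=\sum_{i\ge1}i^{-2}\min\{1,(t/\tau_i)^p\}.
\]
Since $\varphi(t)\ge i^{-2}$ for $t\ge\tau_i$, A2 holds with some finite
$E$. As $\varphi(t)/t^p$ is nonincreasing, Proposition \ref{p25} applies
with $\beta=(a+p)/(a+s)$. Hence \eqref{f25} holds, and $\varphi(0+)=0$.
\end{proof}

\section{Lower bounds}\label{s5}
In this section $(\alpha_k)$ is a fixed sequence with
$\sigma_k\to\infty$, and $\sigma_0=0$. The residual functions
$r_k(\lambda)=\prod_{i=1}^k\alpha_i/(\lambda+\alpha_i)$ of the exact
iteration satisfy
\begin{equation}\label{f51}
1-\sigma_k\lambda\le\exp(-\sigma_k\lambda)\le r_k(\lambda)
\le(1+\sigma_k\lambda)^{-1}.
\end{equation}
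Let $Q$ be the spectral measure of $S$. We use the abbreviations
\[
z=T^*(y-Ax_0),\qquad Q_t=Q\bigl([\pst^2(t),\infty)\bigr),\qquad
t_k=\pst^{-1}(\sigma_k^{-1/2}),
\]
the last one for large $k$. Since $A$ and $H$ are injective, $S$ is
injective, and $z\ne0$ if $x^\dagger\ne x_0$.

\subsection{Parasitic sequences}
We will add a perturbation to the exact iterates. To prevent
cancellation, it must have the same sign as $z$ in every spectral
component. We call $w\in X$ \emph{aligned} if $(f(S)z,w)\ge0$ for all
bounded Borel functions $f\ge0$. A \emph{window} is a bounded interval
$J\subset(0,\infty)$ with $Q(J)\ne0$. For a window $J$ let
$w_J=Q(J)z/\|Q(J)z\|$ if $Q(J)z\ne0$, and let $w_J$ be any unit vector in
the range of $Q(J)$ otherwise. These vectors are aligned, and so are
their convergent sums with nonnegative coefficients. Our perturbations
have the form
\begin{equation}\label{f52}
e_k=f_k(S)w\quad\text{with bounded Borel functions $f_k\ge0$ and $f_0=0$}.
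\end{equation}
Their defect is $D_ke=\alpha_k(e_k-e_{k-1})+Se_k$.

\begin{proposition}\label{p51}
Let $(e_k)$ have the form \eqref{f52} with an aligned $w$. Let either
$J=\emptyset$ and $y^\delta=y$, or let $J$ be a window with $Q(J)w=0$ and
$y^\delta=y-\delta\,Tw_J/\|Tw_J\|$. Suppose that
\begin{equation}\label{f53}
\|D_ke\|\le\eta\,\|(I-Q(J))r_k(S)z+Se_k\|\quad\text{for all }k\ge1 .
\end{equation}
Let $\bar x_k$ be the exact iterates for $y^\delta$, that is, those with
$P_k=I$. Then $x_k^\delta=\bar x_k-He_k$ is admissible. Under A1(ii) we
have, for $k\ge0$ and $0<t\le\|G\|$,
\begin{equation}\label{f54}
\|x_k^\delta-x^\dagger\|\ge\frac{\vartheta(t)}{1+M}
\max\bigl\{\|Q_te_k\|,\ \|S^{-1}Q_tr_k(S)z\|\bigr\}.
\end{equation}
If in addition $\emptyset\ne J\subset[\pst^2(t),R^2\pst^2(t)]$ and
$\sigma_k\pst^2(t)\ge1$, then
\begin{equation}\label{f55}
\|x_k^\delta-x^\dagger\|\ge\frac{\delta}{2R(1+M)\varrho(t)} .
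\end{equation}
\end{proposition}
\begin{proof}
Put $\zeta=\delta w_J/\|Tw_J\|$, or $\zeta=0$ if $J$ is empty. Then
$T^*(y^\delta-A\bar x_k)=r_k(S)(z-S\zeta)$. For the sequence
$(x_k^\delta)$ we therefore have, in the notation of \eqref{f21},
\[
g_k=r_k(S)(z-S\zeta)+Se_k,\qquad\alpha_k(u_k-u_{k-1})-g_k=-D_ke .
\]
The right hand side of \eqref{f53} equals $\eta\|(I-Q(J))g_k\|$. Hence
the sequence is admissible.

Let $x\in X$ and $F_0=F((0,t))$. We have
$S^{-1}Q_tT^*A(I-F_0)x=Q_tH^{-1}(I-F_0)x$. Moreover,
$\|S^{-1}Q_tT^*\|\le1/\pst(t)$ and $\|AF_0x\|\le M\varrho(t)\|x\|$.
Consequently
\[
\|S^{-1}Q_tT^*Ax\|\le(1+M)\|x\|/\vartheta(t).
\]
For $x=x^\dagger-x_k^\delta$ we have $T^*Ax=g_k+S\zeta$, and thus
\[
S^{-1}Q_tT^*Ax=S^{-1}Q_tr_k(S)z+Q_te_k+Q_t(I-r_k(S))\zeta .
\]
The three terms have nonnegative inner products with each other, because
$w$ and $\zeta$ are aligned and $Q(J)w=0$. The norm of the sum is
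therefore at least the norm of each term. The first two terms give
\eqref{f54}. Under the additional assumptions, \eqref{f51} yields
$1-r_k\ge1/2$ on $J$, and $\|\zeta\|\ge\delta/(R\pst(t))$. The third term
then gives \eqref{f55}.
\end{proof}

We call a sequence of the form \eqref{f52} \emph{parasitic} if there is
an index $k_0$ with
\begin{equation}\label{f56}
\|D_ke\|\le\eta\|Se_k\|\quad\text{for all }k\ge k_0 .
\end{equation}

\begin{corollary}\label{c52}
Let $x^\dagger\ne x_0$ and let $(e_k)$ be parasitic with an aligned $w$.
Then there are $\theta,\bar\lambda>0$ such that $(\theta e_k)$ obeys
\eqref{f53} for $J=\emptyset$ and for every window
$J\subset(0,\bar\lambda]$ with $Q(J)w=0$.
\end{corollary}
\begin{proof}
By alignment, the norm on the right of \eqref{f53} is at least the norm
of each of its two summands. For $k\ge k_0$ we use the second summand and
\eqref{f56}. For the finitely many $k<k_0$ the first summand has norm at
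least $\|r_k(S)z\|/2>0$ if $\bar\lambda$ is small, and it suffices to
take $\theta$ small.
\end{proof}

\subsection{Sharpness of the threshold}
\begin{assumption3}
There is $\eps>0$ such that
\begin{enumerate}
\item[(i)] $\alpha_k^{-1}=O(\sigma_k^{1-\eps})$ as $k\to\infty$,
\item[(ii)] the spectrum of $S$ contains a strictly decreasing null
sequence $(s_j)_{j\ge0}$ with $s_j-s_{j+1}=O(s_j^{1+\eps})$.
\end{enumerate}
\end{assumption3}

Part (i) holds for $\alpha_k=\alpha k^{-r}$ with $r\ge0$. Part (ii) holds
if the spectrum contains an interval $(0,\lambda]$, or if $S$ has
eigenvalues $cj^{-r}(1+O(j^{-r'}))$ with $r,r'>0$. We put
$\lambda_j=(s_{j-1}+s_j)/2$ and $I_j=(\lambda_{j+1},\lambda_j]$ for
$j\ge1$. These intervals are disjoint windows, and
$\lambda_{j+1}/\lambda_j=1-O(\lambda_j^\eps)$. The windows with even
index will carry the perturbation, those with odd index the noise. Let
\[
b=1-\nu=\frac{1-\kappa}{1+\kappa}.
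\]

\begin{proposition}\label{p53}
Assume A3. Let $w_j$ be any unit vectors in the ranges of $Q(I_{2j})$ and
let $w=\sum_{j\ge1}(\lambda_{2j}^b-\lambda_{2j+2}^b)^{1/2}w_j$. With
$\eps'=\frac12\min\{b,\eps\}$ put
\[
e(\sigma)=\omega(\sigma)\exp(-\kappa\sigma S)w,\qquad
\omega(\sigma)=\sigma^b+\sigma^{b-\eps'} .
\]
Then $e_k=e(\sigma_k)$ is parasitic. For large $k$,
\begin{equation}\label{f57}
\|e_k\|\sim\|Q_{t_k}e_k\|\sim\sigma_k\|Se_k\|\sim\sigma_k^{b/2},\qquad
\|Q([1/\sigma_k,2/\sigma_k])w\|^2\sim\sigma_k^{-b}.
\end{equation}
\end{proposition}
\begin{proof}
The function $W(\lambda)=\|Q((0,\lambda])w\|^2$ is bounded and
nondecreasing, and $W(\lambda_{2j})=\lambda_{2j}^b$. Hence
\begin{equation}\label{f58}
|W(\lambda)-\lambda^b|\le c\lambda^{b+\eps}\quad\text{for all }\lambda>0 .
\end{equation}
For $f(\xi)=\xi^i\exp(-2\kappa\xi)$ with $i=0,1,2,\dots$, integration by
parts gives $(f(\sigma S)w,w)=-\int_0^\infty f'(\xi)W(\xi/\sigma)\,d\xi$.
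By \eqref{f58},
\begin{equation}\label{f59}
\sigma^b(f(\sigma S)w,w)=\mu_i+O(\sigma^{-\eps}),\qquad
\mu_i=b\int_0^\infty\xi^{i+b-1}\exp(-2\kappa\xi)\,d\xi .
\end{equation}
The relations \eqref{f57} follow from \eqref{f58} and \eqref{f59}.

Let $\beta(\sigma)=\sigma\omega'(\sigma)/\omega(\sigma)$. For
$\sigma\ge1$ we have
$0<\beta(\sigma)\le b-\frac12\eps'\sigma^{-\eps'}$ and
\[
e'(\sigma)+Se(\sigma)=\frac{\omega(\sigma)}\sigma
\bigl(\beta(\sigma)+(1-\kappa)\sigma S\bigr)\exp(-\kappa\sigma S)w .
\]
We put $\Xi(\beta)=\beta^2\mu_0+2\beta(1-\kappa)\mu_1+(1-\kappa)^2\mu_2$
and obtain from \eqref{f59} that
\begin{align*}
\|e'(\sigma)+Se(\sigma)\|^2&=\omega(\sigma)^2\sigma^{-2-b}
\bigl(\Xi(\beta(\sigma))+O(\sigma^{-\eps})\bigr),\\
\|Se(\sigma)\|^2&=\omega(\sigma)^2\sigma^{-2-b}
\bigl(\mu_2+O(\sigma^{-\eps})\bigr).
\end{align*}
Now $\mu_1=\mu_0b/(2\kappa)$, $\mu_2=\mu_0b(b+1)/(4\kappa^2)$,
$b(1+\kappa)=1-\kappa$ and $b\eta^2=(1-\kappa)^2$. This leads to the
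identity
\[
\Xi(b)=\frac{\mu_0}{4\kappa^2}\bigl(b^2(1+\kappa)^2+b(1-\kappa)^2\bigr)
=\frac{\mu_0}{4\kappa^2}(1-\kappa)^2(1+b)=\eta^2\mu_2 .
\]
Since $\Xi'(\beta)\ge2(1-\kappa)\mu_1>0$ for $\beta\ge0$ and
$\eps'<\eps$, we conclude that
\[
\|e'(\sigma)+Se(\sigma)\|\le\eta\|Se(\sigma)\|-c\,\sigma^{b/2-1-\eps'}
\quad\text{for large }\sigma .
\]
By \eqref{f59} we also have $\|e''(\sigma)\|=O(\sigma^{b/2-2})$, and
A3(i) implies $\sigma_{k-1}/\sigma_k\to1$. Taylor's formula and A3(i)
give
\[
\|\alpha_k(e_k-e_{k-1})-e'(\sigma_k)\|
=O(\alpha_k^{-1}\sigma_k^{b/2-2})=O(\sigma_k^{b/2-1-\eps}).
\]
As $\eps'<\eps$, the last two estimates prove \eqref{f56}.
\end{proof}

We can now show that \eqref{f18} cannot be improved.

\begin{theorem}\label{t54}
Assume A1 and A3.
\begin{enumerate}
\item[(i)] For every $x^\dagger\ne x_0$ there is an admissible sequence
for the exact data $y^\delta=y$ with
\[
\|x_k^\delta-x^\dagger\|\ge
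c\,\bigl(\vartheta(t_k)/\varrho(t_k)^\gamma\bigr)^\nu
\quad\text{for all large }k .
\]
In particular, it does not converge to $x^\dagger$ if $\varrho(t)=t^a$,
$\vartheta(t)=t^s$ and $p_*\le0$, or if $\vartheta=\varrho^\ell$ with
$0\le\ell\le\gamma$.
\end{enumerate}
Let now $\varrho(t)=t^a$, $\vartheta(t)=t^s$ and $p_*>0$.
\begin{enumerate}
\item[(ii)] For every $x^\dagger\ne x_0$ and all sufficiently small
$\delta$ there are data with $\|y-y^\delta\|\le\delta$ and an admissible
sequence such that
\[
\inf_{k\ge0}\|x_k^\delta-x^\dagger\|\ge c\,\delta^{p_*/(a+p_*)} .
\]
\item[(iii)] Let $p=p_*$ and $E>0$. For all sufficiently small $\delta$
there are $x^\dagger$ with $\|x^\dagger-x_0\|_p\le E$, data with
$\|y-y^\delta\|\le\delta$ and an admissible sequence such that
\[
\inf_{k\ge0}\|x_k^\delta-x^\dagger\|\ge
c\,\delta^{p/(a+p)}|\ln\delta|^{a/(2a+2p)} .
\]
\end{enumerate}
In (i) and (ii) the constant $c$ may depend on $x^\dagger$.
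\end{theorem}
\begin{proof}
(i) We take $w_j=w_{I_{2j}}$ in Proposition \ref{p53}, so that $w$ is
aligned. We scale $(e_k)$ as in Corollary \ref{c52} and apply Proposition
\ref{p51} with $J=\emptyset$. By \eqref{f54} with $t=t_k$ and by
\eqref{f57}, there is $k_0$ such that
\begin{equation}\label{f510}
\|x_k^\delta-x^\dagger\|\ge c\,\vartheta(t_k)\pst(t_k)^{-b}
=c\,\bigl(\vartheta(t_k)/\varrho(t_k)^\gamma\bigr)^\nu
\quad\text{for }k\ge k_0 .
\end{equation}
For power functions the right hand side is $c\,t_k^{p_*}$.

(ii) Let $t_*=\delta^{1/(a+p_*)}$ and $\lambda_*=\pst^2(t_*)$. For small
$\delta$ the interval $[\lambda_*,4\lambda_*]$ lies in $(0,\bar\lambda]$
and contains a window $J=I_{2j+1}$. We apply Proposition \ref{p51} with
this $J$ and with the sequence from (i). There are three ranges of $k$.
For $k<k_0$ we fix $t$ with $Q_tz\ne0$. The second term in \eqref{f54}
then gives a positive lower bound that does not depend on $\delta$. For
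$k\ge k_0$ with $\sigma_k\lambda_*\le1$ we have $t_k\ge t_*$, and
\eqref{f510} gives the bound $c\,t_*^{p_*}$. For $\sigma_k\lambda_*\ge1$,
\eqref{f55} gives the bound $c\delta t_*^{-a}=c\,t_*^{p_*}$.

(iii) Here we let the solution feed the parasitic sequence on every
scale. Let $L=|\ln\delta|$, $t_*=(\delta/\sqrt L)^{1/(a+p)}$ and
$\lambda_*=\pst^2(t_*)$. Then $|\ln\lambda_*|\sim L$, and the asserted
order is $\delta t_*^{-a}=\sqrt L\,t_*^p$. We fix $w$ and $(e_k)$ from
Proposition \ref{p53} with arbitrary unit vectors $w_j$ and put
\[
x^\dagger=x_0+G^su^\dagger,\qquad u^\dagger=\theta\,S^{-b}Q_{t_*}w,\qquad
\theta=c_2/\sqrt L .
\]
By A1(i) we have $m^2G^{2(a+s)}\le S$. The inequality of Heinz
\cite{ehn96} states that $0\le S_1\le S_2$ implies $S_1^b\le S_2^b$ for
$0\le b\le1$. Since $(a+s)b=s-p$, it yields
\[
\|x^\dagger-x_0\|_p^2=\|G^{s-p}u^\dagger\|^2
\le m^{-2b}\theta^2\int_{[\lambda_*,\|S\|]}\lambda^{-b}\,dW(\lambda)
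\le c\,\theta^2L .
\]
In the last step we used that, by \eqref{f58}, every dyadic interval
contributes a bounded amount. Thus $\|x^\dagger-x_0\|_p\le E$ for a
suitable $c_2>0$. We have $z=\theta S^{1-b}Q_{t_*}w$, so that $w$ is
aligned. We choose a window $J=I_{2j+1}\subset[\lambda_*,4\lambda_*]$ and
note that $Q(J)z=Q(J)w=0$. Let
\[
\tilde e_k=\omega_ke_k,\qquad
\omega_k=c_3\theta\sum_{1\le i\le k,\ \sigma_i\lambda_*\le1}
\frac1{\alpha_i\sigma_i}.
\]
We claim that $(\tilde e_k)$ obeys \eqref{f53} for some $c_3>0$ that does
not depend on $\delta$. Let $k_0$ be so large that \eqref{f56} and
\eqref{f57} hold from $k_0-1$ on. We have
\[
D_k\tilde e=\omega_kD_ke+\alpha_k(\omega_k-\omega_{k-1})e_{k-1}.
\]
For $k<k_0$ the norm of this element is at most $c\,c_3\theta$, whereas
$\|r_k(S)z\|\ge c\theta$. For $k\ge k_0$ with $\sigma_k\lambda_*>1$ the
second term vanishes and \eqref{f56} applies. In both cases \eqref{f53}
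follows by alignment if $c_3$ is small. For $k\ge k_0$ with
$\sigma_k\lambda_*\le1$ we obtain
\[
\|D_k\tilde e\|\le\eta\|S\tilde e_k\|+c\,c_3\theta\,\sigma_k^{b/2-1}.
\]
On the other hand, $(r_k(S)z,Se_k)$ is the integral of a nonnegative
function with respect to $dW$. We keep only the interval
$[1/\sigma_k,2/\sigma_k]$ and use \eqref{f51} and \eqref{f57}. This gives
$(r_k(S)z,Se_k)\ge c\theta\sigma_k^{b-2}$, and therefore
\[
\|r_k(S)z+S\tilde e_k\|\ge\frac{(r_k(S)z+S\tilde e_k,Se_k)}{\|Se_k\|}
\ge\|S\tilde e_k\|+c\,\theta\,\sigma_k^{b/2-1}.
\]
This proves the claim, and Proposition \ref{p51} applies.

It remains to estimate the error. For $k<k_0$ the second term in
\eqref{f54}, with a fixed $t$ such that $Q_tw\ne0$, gives the bound
$c\theta$. This exceeds $\sqrt L\,t_*^p$ for small $\delta$. Next let
$k\ge k_0$ and $\sigma_k\lambda_*\le1$. The quotients
$\sigma_i/\sigma_{i-1}$, $i\ge2$, are bounded, so that
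$(\alpha_i\sigma_i)^{-1}=1-\sigma_{i-1}/\sigma_i\ge
c\ln(\sigma_i/\sigma_{i-1})$. If $k_0$ was chosen large enough, then
$\omega_k\ge c\theta|\ln t_k|$, and $t^p|\ln t|$ increases on
$(0,t_{k_0}]$. By \eqref{f54} and \eqref{f57} the error is at least
\[
c\,\omega_kt_k^p\ge c\,\theta\,t_*^p|\ln t_*|\ge c\sqrt L\,t_*^p .
\]
Finally, for $\sigma_k\lambda_*\ge1$, \eqref{f55} gives the bound
$c\delta t_*^{-a}$.
\end{proof}

Together with Corollaries \ref{c43} and \ref{c44} this yields the
characterization announced in the introduction.

\begin{corollary}\label{c55}
Assume A1 with $\varrho(t)=t^a$ and A3, let $\vartheta(t)=t^s$, and let
$n$ be chosen by \eqref{f42}. All admissible sequences converge as
$\delta\to0$, for every $x^\dagger\in X$, if and only if $s>\gamma a$.
For $p>0$, they obey the order optimal bound $O(\delta^{p/(a+p)})$
uniformly on the set $\|x^\dagger-x_0\|_p\le E$ if and only if
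$s>p+\gamma(a+p)$.
\end{corollary}
\begin{proof}
Condition \eqref{f43} follows from A3(i), and the two inequalities mean
$p_*>0$ and $p_*>p$. Sufficiency is contained in Corollaries \ref{c44}
and \ref{c43}. If $p_*\le0$, then the sequence of Theorem \ref{t54}(i)
keeps a positive distance from $x^\dagger$; for the finitely many small
$k$ this follows from the second term in \eqref{f54}. If $0<p_*\le p$,
then part (ii) or (iii) of that theorem applies.
\end{proof}

\subsection{General parameters and spectra}
Assumption A3 excludes geometric sequences $(\alpha_k)$ and exponentially
decaying singular values. A cruder parasitic sequence covers these cases.

\begin{proposition}\label{p56}
Let $J_1,J_2,\dots$ be closed windows and let $0=n_0<n_1<\cdots$ be
integers with
\begin{equation}\label{f511}
\sigma_{n_{j-1}}\max J_j\le1/4\quad\text{and}\quad\sigma_{n_j}\min J_j\ge3 .
\end{equation}
Then there are $\Lambda>1$, depending only on $\eta$, and a parasitic
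sequence whose element $w$ is aligned and lies in the range of
$Q(\bigcup_jJ_j)$, such that
\[
\|Q(J_{j+1})e_k\|\ge c\Lambda^j\quad\text{for }n_{j-1}<k\le n_j .
\]
\end{proposition}
\begin{proof}
We choose $\theta\in[1/2,1)$ so close to $1$ that
$\Lambda:=\theta\bigl(1+\frac13\eta\sqrt{1-\theta^2}\bigr)>1$. By
\eqref{f511} we have $\min J_j\ge12\max J_{j+1}$, so the windows are
disjoint. Let $w=\sum_j\theta^jw_{J_j}$, $e_0=0$ and
$e_k=\omega_kr_k(S)w$ for $k\ge1$, where
\[
\omega_0=1,\qquad\omega_k=(1+\eta\ell_k)\,\omega_{k-1},\qquad
\ell_k=\frac{\|r_{k-1}(S)w-r_k(S)w\|}{\|r_{k-1}(S)w\|}.
\]
Since $\alpha_k(r_{k-1}(\lambda)-r_k(\lambda))=\lambda r_k(\lambda)$, we
have $D_ke=\alpha_k(\omega_k-\omega_{k-1})r_{k-1}(S)w$ for $k\ge2$. Hence
$\|D_ke\|=\eta\,\omega_{k-1}\|Sr_k(S)w\|\le\eta\|Se_k\|$, and the
sequence is parasitic.

Let $k\ge n_{j-1}$. For $i<j$, \eqref{f51} and \eqref{f511} give
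$r_k\le\frac13\,12^{i+1-j}$ on $J_i$. As $\theta\ge1/2$, these windows
contribute at most $\theta^{2j}$ to $\|r_k(S)w\|^2$. Therefore
$\|r_k(S)w\|^2\le2\theta^{2j}/(1-\theta^2)$. On $J_j$ we have
$r_{n_{j-1}}-r_{n_j}\ge1/2$. The triangle inequality now yields
\[
\sum_{k=n_{j-1}+1}^{n_j}\ell_k\ge
\frac{\theta^j}2\cdot\frac{\sqrt{1-\theta^2}}{\sqrt2\,\theta^j}
\ge\frac13\sqrt{1-\theta^2}.
\]
Thus $\omega_{n_j}\ge(\Lambda/\theta)^j$. For $n_{j-1}<k\le n_j$ we have
$r_k\ge3/4$ on $J_{j+1}$, and consequently
$\|Q(J_{j+1})e_k\|\ge\frac34\omega_{n_{j-1}}\theta^{j+1}\ge c\Lambda^j$.
\end{proof}

\begin{theorem}\label{t57}
Let $\eta\in(0,1)$, $x^\dagger\ne x_0$, $\vartheta(t)=t^s$ and
$\sigma_k\to\infty$.
\begin{enumerate}
\item[(i)] If $s=0$, then there is an admissible sequence for the exact
data with $\|x_k^\delta\|\to\infty$. No link condition is needed.
\end{enumerate}
Assume now A1 and \eqref{f43}, and let the spectrum of $G$ contain a
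decreasing null sequence whose consecutive quotients tend to $1$.
\begin{enumerate}
\item[(ii)] If $\varrho(\xi t)/\varrho(t)\to0$ as $t\to0$ for every
$\xi\in(0,1)$, then the conclusion of (i) holds for every $s\ge0$.
\item[(iii)] If $\varrho(t)=t^a$ and $s>0$, then Theorem \ref{t54}(ii)
holds with some $p'\in(0,s)$, independent of $x^\dagger$, in place of
$p_*$. In particular, order optimality fails in the worst case for
$p\ge s$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The operator $S=A^*A$ is injective and has no bounded inverse. Hence
there are closed windows arbitrarily close to $0$, and we can choose
$J_1,n_1,J_2,n_2,\dots$ in turn so that \eqref{f511} holds. We scale the
sequence of Proposition \ref{p56} as in Corollary \ref{c52}. By
Proposition \ref{p51}, $x_k^\delta=\bar x_k-e_k$ is admissible. Here
$\|\bar x_k-x^\dagger\|\le\|x_0-x^\dagger\|$ and $\|e_k\|\to\infty$.

For (ii) and (iii) we first locate windows. Let $\tau>0$ belong to the
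spectrum of $G$ and let $\psi=\pst(\tau)$. We claim that
$J(\tau)=[m^2\psi^2/3,\,3M^2\psi^2]$ is a window. Take a unit vector $v$
in the spectral subspace of $\pst(G)$ for $[\psi/1.1,\,1.1\psi]$. Let
$v_+$ and $v_-$ be its spectral components with respect to $S$ above and
below $J(\tau)$. By A1,
\begin{gather*}
3M^2\psi^2\|v_+\|^2\le\|Tv\|^2\le1.21\,M^2\psi^2,\\
\|v_-\|^2=(\pst(G)v_-,\pst(G)^{-1}v)\le\frac{1.1}{m\psi}\|Tv_-\|
\le\frac{1.1}{\sqrt3}\|v_-\| .
\end{gather*}
Thus $\|v_+\|^2+\|v_-\|^2<1$, which proves the claim.

Next we fix $\xi\in(0,1)$ such that, for all small $t$,
\begin{equation}\label{f512}
\pst^2(\xi t)\le\min\Bigl\{\frac{m^2}3,\ \frac{m^2}{108\,qM^2}\Bigr\}\,
\pst^2(t).
\end{equation}
In case (iii) this holds for small $\xi$. In case (ii) it holds for every
$\xi$, and we require $\xi^{4s}\Lambda>1$. For large $j$ there are points
$\tau_j\in[\xi^{2j+1},\xi^{2j}]$ in the spectrum of $G$. As
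$\tau_{j+1}\le\xi\tau_j$, \eqref{f512} gives
$\max J(\tau_{j+1})\le\min J(\tau_j)/(12q)$. Let $J_j=J(\tau_{2j})$, and
let $n_j$ be the first index with $\sigma_{n_j}\min J_j\ge3$. By
\eqref{f43} we have $\sigma_{n_j}\min J_j\le3q$ for large $j$. Hence
\eqref{f511} holds after finitely many $j$ have been discarded, which
changes only constants. We take the sequence of Proposition \ref{p56} and
scale it as in Corollary \ref{c52}. By \eqref{f512} we have
$\pst^2(\tau_{2j+3})\le\min J_{j+1}$. Therefore \eqref{f54} with
$t=\tau_{2j+3}$ yields
\begin{equation}\label{f513}
\|x_k^\delta-x^\dagger\|\ge c\,(\xi^{4s}\Lambda)^j
\quad\text{for }n_{j-1}<k\le n_j\text{ and large }j .
\end{equation}
With $J=\emptyset$ this proves (ii).

In case (iii) we choose $p'\in(0,s)$ with $\xi^{4(s-p')}\Lambda\ge1$. For
$k>n_{j-1}$ we have $\sigma_k\min J_{j-1}\ge3$ and hence
$t_k\le c\xi^{4j}$. The right hand side of \eqref{f513} is thus at least
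$c\,t_k^{p'}$. Moreover, there is $R$ such that every interval
$[\lambda,R^2\lambda]$ with small $\lambda$ contains one of the unused
windows $J(\tau_{2j+1})$. The proof of Theorem \ref{t54}(ii) now applies
with $p'$ in place of $p_*$ and $R^2$ in place of $4$.
\end{proof}

\begin{example}\label{e58}
For the backward heat equation on $(0,\pi)$ with Dirichlet conditions we
have $A=\exp(-B^2)$, where $B$ has the eigenvalues $1,2,\dots$, and A1
holds with $\varrho(t)=\exp(-t^{-2})$. Let $(\alpha_k)$ be constant or
geometrically decreasing. By Theorem \ref{t57}(ii), no penalty
$\|\cdot\|_s$ prevents divergence, however small $\eta$ is. By Corollary
\ref{c43}, the penalty $\|\exp(\ell B^2)\,\cdot\,\|$ with $\ell>\gamma$
gives order optimal bounds for all $p>0$.
\end{example}

\begin{remark}\label{r59}
The results of this section concern the worst admissible sequence. They
show what can be guaranteed from the tolerance $\eta$ or from the bound
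$K$ alone. A particular inner solver or reweighting rule may behave
better. For a fixed geometric sequence $(\alpha_k)$ we have not
determined the exact threshold. Under the assumptions of Theorem
\ref{t57}(iii) it lies between $p_*$ and some $p'<s$.
\end{remark}

\section{Practical implementation}\label{s6}
For exact steps, \cite[Section 5]{jt11} recommends a value of $s$ close
to the expected smoothness $p$. For inexact steps or variable penalties,
\eqref{f19} should be used instead. If $s>p$ is given, then \eqref{f19}
is equivalent to each of the conditions
\[
\eta<\frac{2\sqrt{(s-p)(a+s)}}{2s+a-p},\qquad
K<\left(\frac{\sqrt{a+s}+\sqrt{s-p}}{\sqrt{a+s}-\sqrt{s-p}}\right)^2 .
\]
Neither bound involves $\delta$, $m$ or $M$, and every $\eta<1$ is
allowed once $s$ is large enough. The tolerance need not be reduced in
the course of the iteration. By Proposition \ref{p41}, a geometrically
decreasing sequence $(\alpha_k)$ reaches \eqref{f42} after
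$O(|\ln\delta|)$ steps in the finitely smoothing case.

Both sides of the test \eqref{f15} are computable. One may also use the
right hand side $\eta\alpha_k\|x_k^\delta-x_{k-1}^\delta\|_s$, which is
customary for proximal point methods \cite{ro76,ss99}. Squaring shows
that this test is equivalent to \eqref{f15} with $(1-\eta^2)\alpha_k$ in
place of $\alpha_k$. All our results therefore apply to it.

\begin{example}\label{e61}
In the test problem of \cite[Section 6]{jt11} we have $A=\pi^{-2}B^{-2}$
and $s=1$, where $B$ has the eigenvalues $1,2,\dots$ Thus $a=2$ and
$p_*=3\nu-2$. The eigenvalues of $S$ are $\pi^{-4}j^{-6}$, so that A3
holds for constant $\alpha_k$. For $p=4$ the exact iteration has the rate
$\delta^{2/3}$ by \eqref{f14}. Table \ref{tab1} lists the exact worst
case orders that Corollary \ref{c43} and Theorem \ref{t54} give for the
same smoothness. Convergence of all admissible sequences is lost at
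$K=7+4\sqrt3$. For $K=4$ we have $\gamma=1/8$, and every $s>19/4$
restores the rate $\delta^{2/3}$.
\end{example}

\begin{table}[ht]
\begin{tabular}{ccccc}
\hline
$K$&$\eta$&$\nu$&$p_*$&worst case order\\
\hline
$4$&$3/5$&$8/9$&$2/3$&$\delta^{1/4}$\rule{0pt}{2.6ex}\\
$9$&$4/5$&$3/4$&$1/4$&$\delta^{1/9}$\\
$16$&$15/17$&$16/25$&$-2/25$&no convergence\\
\hline
\end{tabular}
\medskip
\caption{Example \ref{e61} with $a=2$, $s=1$, $p=4$ and constant
$\alpha_k$.}\label{tab1}
\end{table}

\end{document}
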